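# The Race for the Lead, the Heat Equation and Krein's Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve a game in which players commit to paths, pay for speed, and are rewarded at every instant according to their rank. The cost of speed is any finite, even, superlinear convex function that vanishes only at zero. The reward is continuous and strictly increasing, and the starting points are independent, private and drawn from an arbitrary common law. We prove that there is exactly one symmetric equilibrium and give a formula for it. In the two-player zero-sum case it is the only Nash equilibrium. The formula comes from a linear heat equation in which reward plays the role of time and velocity the role of space. When all players start at zero, we characterize the possible laws of the final position by Bernstein functions, and we show that this law and the reward determine the cost. Lastly, we find the large-coupling limit of the arctangent game proposed by Boyer, Luo and Penmetsa.

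## 1 Introduction

Two players choose functions $f$ and $g$ on $[0,1]$, and the first pays the second
$$S(f,g)=\int_0^1\Big(L(f'(t))-L(g'(t))-a\,\phi\big(f(t)-g(t)\big)\Big)\,dt. \tag{1}$$
Here $a>0$ and $\phi$ is odd. Boyer, Luo and Penmetsa [6] introduced this game with $L(v)=v^2$, $\phi=\sin$ and $f(0)=g(0)=0$. They found a pure equilibrium for $a\le\pi^3/4$ and computed mixed equilibria for larger $a$. They asked what distinguishes the functions used in equilibrium, and what happens for other odd functions such as $\arctan$.

For large $a$, the arctangent records little more than who is ahead. We therefore solve the game with $\phi=\operatorname{sgn}$, together with its many-player versions. We call this game the *race*. It has three ingredients.

* A **cost** is an even convex function $L:\mathbb R\to[0,\infty)$ that vanishes exactly at $0$ and satisfies $L(v)/v\to\infty$ as $v\to\infty$. A **path** is an absolutely continuous $f:[0,1]\to\mathbb R$ with $C(f):=\int_0^1L(f')\,dt<\infty$. No condition is imposed at $t=1$.
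* A **reward** is a continuous increasing bijection $R:[0,1]\to[0,b]$.
* A **starting law** is any probability measure $m$ on $\mathbb R$.

A player sees her own starting point and commits to a possibly random path. A *strategy* is thus a Borel probability measure $\nu$ on paths under which $f(0)$ has law $m$. If $F_t$ is the distribution function of $f(t)$, then position $y$ at time $t$ earns
$$G_\nu(t,y)=\int_0^1R\big(uF_t(y)+(1-u)F_t(y-)\big)\,du,$$
where the integral breaks ties at random. We call $\nu$ an **equilibrium** if $\nu$-almost every $f$ minimizes $C(f)-\int_0^1G_\nu(t,f(t))\,dt$ among paths with the same starting point.

This definition covers three games.

1. For a continuum of players, it is the deterministic mean field game with a running reward for rank.
2. Suppose $n$ players have independent starting points, and being ahead of exactly $k$ opponents pays at rate $w_k$, where $0=w_0\le\dots\le w_{n-1}\ne0$. The symmetric Nash equilibria are the equilibria for $R(q)=\sum_kw_k\binom{n-1}kq^k(1-q)^{n-1-k}$.
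3. Take $\phi=\operatorname{sgn}$ in (1), and allow all strategies of finite expected cost. Since $S$ is antisymmetric, a pair of strategies is a Nash equilibrium exactly when each is a best reply to itself. By measurable selection, this says that each is an equilibrium for $R(q)=2aq$.

We prove the following results.

**The race is exactly solvable (Theorem 1).** Every triple $(L,R,m)$ has exactly one equilibrium. It draws $q$ uniformly from $(0,1)$ and follows a path $X_s$ with $s=R(q)$. Let $x(s)$ be the $q$-quantile of $m$. For $L(v)=v^2$,
$$X_s(t)=\inf_{v\ge0}\ \sup_{\rho\le s}\ \mathbb E\big[\,|v+B_\rho|+x(s-\rho)-(1-t)v\,\big],$$
where $\rho$ runs over stopping times of a standard Brownian motion $B$. A general cost changes only the clock of $B$.

**The endpoints determine the cost (Theorem 2).** Fix $R$, and let all players start at $0$. The possible quantile functions of $f(1)$ are exactly the functions
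$$q\longmapsto\int_{(0,\infty)}\big(1-e^{-R(q)\xi}\big)\,\Pi(d\xi),$$
where $\Pi$ has infinite mass and $\int\min(1,\xi)\,\Pi(d\xi)<\infty$. Each arises from exactly one cost.

**The race governs the arctangent game (Theorem 3).** Take $L(v)=v^2$, $\phi=\arctan$ and $f(0)=g(0)=0$. In equilibrium, as $a\to\infty$, the path $f/\sqrt a$ converges in law to $\sqrt{2q}\,\exp\big(-(\operatorname{erfc}^{-1}t)^2\big)$ with $q$ uniform.

The one-shot version of the race is the all-pay auction [2]. Explicit equilibria of dynamic ranking games are known when rank is measured once, by final position [4] or by completion time [3, 13]. Carmona and Lacker [7] give existence results for rank interactions in the presence of noise. Closest to our setting, Almadeh, Bakaryan, Gomes and Ucer [1] study a deterministic planning problem with a running rank cost and prove uniqueness of classical solutions. We know of no earlier explicit solution for a running rank reward with general data. Our uniqueness proof assumes neither regularity of the equilibrium nor the monotonicity condition of Lasry and Lions [12].

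Several of our tools are classical. The change of variables in Section 2 is a form of the linearization of $u_s=(u^{-2}u_t)_t$ in [5]. The duality between call prices and concave curves is explained in [14], and the first identity in Proposition 1(b) is Dupire's equation [8]. Comparing minimizers with their maximum and minimum is a standard lattice argument [15]. The spectral theory is Krein's [9, 10].

## 2 Calculus of Variations

**Problem:** Find an ordered family of paths $X(s,t)$ such that the path labelled $s$ earns reward at rate $s$ and is a best reply to the family.

The calculation in this section is formal. It explains the answer and is not used in the proofs.

The slope of the reward with respect to position is $1/\partial_sX$. The Euler–Lagrange equation and its boundary conditions are therefore
$$L''(\partial_tX)\,\partial_t^2X=-\frac1{\partial_sX},\qquad X(s,0)=x(s),\qquad\partial_tX(s,1)=0.$$
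Each path is concave, so we may use its velocity $v$ as a coordinate. Put $Y(s,v)=\max_t\,(X(s,t)-vt)$. At an interior maximum,
$$\partial_sY=\partial_sX,\qquad\partial_vY=-t,\qquad\partial_v^2Y=-1/\partial_t^2X.$$
The problem becomes
$$\partial_sY=\frac{\partial_v^2Y}{L''(v)}\ \text{ where }Y>x(s),\qquad Y\ge x(s),\qquad\partial_vY(s,0)=-1.$$
This is an obstacle problem for a linear heat equation. It describes the optimal stopping of a diffusion that is paid for its local time at $0$.

## 3 A Diffusion of Velocities

### 3.1 The diffusion

Let $M$ be the measure on $[0,\infty)$ with $M[0,v]=L'(v+)$, so that
$$L(v)=\int(|v|-w)^+\,M(dw). \tag{2}$$
Costs correspond exactly to the locally finite measures $M$ with infinite total mass and $0\in\operatorname{supp}M$. The components of $[0,\infty)\setminus\operatorname{supp}M$ are called *gaps*.

Under $\mathbb P_w$, let $B$ be a Brownian motion started at $w\ge0$. Let $\ell^v_u$ be the average of its local times at $v$ and $-v$, normalized so that $(|B_u|-v)^+-\ell_u^v$ is a martingale. Define
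$$A_u=\int\ell_u^v\,M(dv),\qquad\tau_s=\inf\{u:A_u>s\},\qquad V_s=|B_{\tau_s}|.$$
The process $V$ is the generalized diffusion on $\operatorname{supp}M$ with generator $\frac d{dM}\frac d{dv}$, reflected at $0$. For $L(v)=v^2$ we have $A_u=u$ and $V=|B|$.

We use two facts from the theory of strings [9, 10]; see also [11].

**(K1)** Let $\psi_\xi(v)=1-\xi\int_{[0,v]}(v-y)\psi_\xi(y)\,M(dy)$. There is a measure $\sigma$, the *spectral measure*, such that for $s>0$,
$$\mathbb P_w(V_s\in dv)=p(s,w,v)\,M(dv),\qquad p(s,w,v)=\int e^{-s\xi}\psi_\xi(w)\psi_\xi(v)\,\sigma(d\xi).$$
The function $p$ is continuous on $(0,\infty)\times[0,\infty)^2$, symmetric in $w,v$, analytic in $s$, and affine in each of $w,v$ across gaps.

**(K2)** The map $M\mapsto\sigma$ is a bijection from the measures $M$ above onto the measures on $(0,\infty)$ with
$$\int\frac{\sigma(d\xi)}{1+\xi}<\infty,\qquad\int\frac{\sigma(d\xi)}\xi=\infty.$$

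Statement (K2) is a restriction of Krein's bijection between strings and functions $c+\int_{[0,\infty)}(\lambda+\xi)^{-1}\sigma(d\xi)$. In that bijection $c=\inf\operatorname{supp}M$, and the limit as $\lambda\downarrow0$ is the length of the string. For a string of infinite length, $\sigma\{0\}$ is the reciprocal of the total mass.

Write $c_s(w,v)=\mathbb E_w\ell^v_{\tau_s}$ and $Q(s)=\mathbb E_0V_s$.

**Proposition 1.**

(a) For every stopping time $\rho\le\tau_s$,
$$\mathbb E_wL(B_\rho)\le L(w)+s,\qquad\mathbb E_w(|B_\rho|-v)^+=(w-v)^++\mathbb E_w\ell^v_\rho.$$

(b) For $s>0$, $\partial_sc_s(w,v)=p(s,w,v)$. For $s\ge0$, $\mathbb E_w(V_s\vee v)=\mathbb E_v(V_s\vee w)$.

(c) For $s>0$, $0<c_s(w,0)=\mathbb E_0(V_s-w)^+\le Q(s)$. Also $Q(0+)=0$.

**Proof:** (a) By (2) and the Itô–Tanaka formula, $L(B)-A$ is a local martingale. Localization and Fatou's lemma give the inequality. Since $L$ is superlinear, the variables $B_\rho$ with $\rho\le\tau_s$ are uniformly integrable. Optional stopping then gives the equality.

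(b) For bounded measurable $\chi\ge0$ and $0<s<s'$,
$$\int\chi(v)\big(\ell^v_{\tau_{s'}}-\ell^v_{\tau_s}\big)\,M(dv)=\int_s^{s'}\chi(V_r)\,dr.$$
Hence $c_{s'}(w,v)-c_s(w,v)=\int_s^{s'}p(r,w,v)\,dr$ for $M$-almost every $v$. By (a) and (K1), both sides are continuous in $v$ and affine across gaps. They therefore agree for every $v$.

The time $\tau_0$ is the first visit of $|B|$ to $\operatorname{supp}M$. So $c_0(w,v)$ is the Green function of a gap when $w,v$ both lie in that gap, and is zero otherwise. In particular it is symmetric. Since $c_s$ is right-continuous at $s=0$ and $p$ is symmetric, every $c_s$ is symmetric. Finally, (a) gives $\mathbb E_w(V_s\vee v)=w\vee v+c_s(w,v)$.

(c) The identity follows from symmetry and (a). The function $s\mapsto c_s(w,0)$ is nonnegative, nondecreasing and analytic, and it tends to infinity by recurrence of $B$. It is therefore positive. Jensen's inequality gives $L(Q(s))\le s$, so $Q(0+)=0$. ∎

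### 3.2 The candidate paths

Let $x$ be nondecreasing and right-continuous on $[0,b)$, and finite except that $x(0)=-\infty$ is allowed. The case of interest is
$$x(s)=\inf\{y:\ m(-\infty,y]>R^{-1}(s)\}. \tag{3}$$
For $0<s<b$, define
$$Y(s,v)=\sup_{\rho\le\tau_s}\mathbb E_v\big[\ell^0_\rho+x(s-A_\rho)\big],\qquad X_s(t)=\inf_{v\ge0}\big(Y(s,v)+vt\big), \tag{4}$$
where $\rho$ runs over stopping times. Since $\mathbb E_v\ell^0_\rho=\mathbb E_v|B_\rho|-v$, this agrees with the formula in the introduction.

**Proposition 2.** Each $X_s$ is continuous, concave and nondecreasing, and $X_s(0)=x(s)$. For every $t>0$, the value $X_s(t)$ is strictly increasing in $s$.

**Proof:** The function $X_s$ is an infimum of nondecreasing affine functions. We have $x(s)\le Y(s,v)\le x(s)+c_s(v,0)$, and $c_s(v,0)\to0$ as $v\to\infty$. These facts give the first assertion.

Let $s<s+h<b$. Given $\rho\le\tau_s$, put $\rho'=\inf\{u:A_u>A_\rho+h\}\le\tau_{s+h}$. Then $x(s+h-A_{\rho'})=x(s-A_\rho)$, and the additional expected local time is $\mathbb E_vc_h(|B_\rho|,0)$. By Proposition 1, $c_h(\cdot,0)$ is convex and nonincreasing, and $\mathbb E_v|B_\rho|\le v+Q(s)$. Thus
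$$Y(s+h,v)\ge Y(s,v)+c_h\big(v+Q(s),0\big).$$
For $t>0$, the infimum defining $X_{s+h}(t)$ may be restricted to a bounded range of $v$. On that range the last term has a positive lower bound. ∎

## 4 Two Lemmas

We use Tonelli's theorem throughout: $C$ is lower semicontinuous under uniform convergence, and the sets $\{f:|f(0)|+C(f)\le K\}$ are compact. We also use the identity
$$C(f\vee g)+C(f\wedge g)=C(f)+C(g). \tag{5}$$
Lebesgue measure is denoted by $|\cdot|$.

### 4.1 Costs and Legendre transforms

Call a concave nondecreasing path an **arch**. For a path $f$ and $v\ge0$, put $f^*(v)=\max_t(f(t)-vt)$. The least concave nondecreasing majorant of $f$ is $\hat f(t)=\inf_{v\ge0}(f^*(v)+vt)$. It is continuous, starts at $f(0)$, and satisfies $\hat f^*=f^*$.

The first lemma shows that the cost of an arch is linear in its transform.

**Lemma 1.** Let $f$ be a path and $X$ an arch.

(a) $C(f)\ge\int(f^*-f(0))\,dM=C(\hat f)$.

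(b) If $f(0)\le X(0)$, then $C(f\wedge X)\le C(f)$.

(c) Suppose that $X'(t)$, with $t$ uniform, has law $k\,dM$. If $f\ge X$ and $f(0)=X(0)$, then
$$C(f)-C(X)\ge\int_0^1\frac{f(t)-X(t)}{k(X'(t))}\,dt.$$

**Proof:** (a) We have $\int_0^1(|f'|-v)^+dt\ge f^*(v)-f(0)$, with equality when $f'$ is nonnegative and nonincreasing. Integrate against $M$ and use (2).

(b) Part (a) gives $C(f\vee X)\ge C(X)$. Now apply (5).

(c) Since $f^*\ge X^*$, part (a) gives
$$C(f)-C(X)\ge\int_{\{k>0\}}(f^*-X^*)\,dM=\int_0^1\frac{(f^*-X^*)(X'(t))}{k(X'(t))}\,dt.$$
At $v=X'(t)$ we have $X^*(v)=X(t)-vt$ and $f^*(v)\ge f(t)-vt$. ∎

### 4.2 Comparing two ladders

Let $X=(X_s)_{0<s<b}$ be any family of paths that is nondecreasing in $s$. Define
$$\Lambda_X(t,y)=|\{s:X_s(t)<y\}|,\qquad J_X(f)=C(f)-\int_0^1\Lambda_X(t,f(t))\,dt.$$
A path is **optimal** for $X$ if it minimizes $J_X$ among paths with the same starting point. Comparison with a constant path shows that an optimal path costs at most $b$. Identity (5) also holds for $J_X$. Consequently, the maximum and minimum of two optimal paths are optimal.

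We call $X$ a **ladder** if every $X_s$ is optimal for $X$, and $X_s(t)$ is strictly increasing in $s$ for almost every $t$.

**Lemma 2.** Let $X$ and $Z$ be ladders with $X_s(0)\le Z_r(0)$ whenever $s<r$. Then $X_s\le Z_r$ whenever $s<r$.

**Proof:** Put $\omega(s,r)=|\{t:X_s(t)>Z_r(t)\}|$. If $s<r$, then $X_s\wedge Z_r$ starts where $X_s$ does, and $X_s\vee Z_r$ starts where $Z_r$ does. Optimality gives
$$C(X_s)-C(X_s\wedge Z_r)\le\int_0^s\omega(s',r)\,ds',\qquad C(X_s\vee Z_r)-C(Z_r)\ge\int_r^b\omega(s,r')\,dr'.$$
The left sides are equal by (5). Taking $r=\lambda s$ with $\lambda>1$, we obtain
$$\int_{\lambda s}^b\omega(s,r')\,dr'\le\int_0^s\omega(s',\lambda s)\,ds'.$$
Integrate over $0<s<b/\lambda$. If $I$ is the integral of $\omega$ over $\{0<\lambda s<r<b\}$, the result is $I\le I/\lambda$. Thus $I=0$, and $\omega$ vanishes almost everywhere on $\{s<r\}$.

Since $\omega$ is nondecreasing in $s$ and nonincreasing in $r$, it vanishes everywhere on that set. The paths are continuous, so the lemma follows. ∎

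## 5 When the Starting Points Are Discrete

Suppose that $x=x_j$ on $[s_j,s_{j+1})$, where $x_0<x_1<\cdots$ are real. The sequence $0=s_0<s_1<\cdots$ either ends at $b$ or increases to $b$.

**Proposition 3.** For such $x$, the family (4) is a ladder.

**Proof:** We describe the paths, then rule out upward deviations, and then rule out all deviations.

*Step 1: The paths.* For an integrable random variable $W\ge0$ with decreasing rearrangement $W^\downarrow$, let
$$\Gamma[y,W](t)=y+\int_0^tW^\downarrow(u)\,du.$$
Its transform is $y+\mathbb E(W-v)^+$ and its cost is $\mathbb EL(W)$.

Start with $W_0=0$. Given a bounded $W_j$, let $V^j$ be the diffusion with $B_0$ distributed as $W_j$. Put
$$\Gamma_j=\Gamma[x_j,W_j],\qquad T_j=\Gamma\big[x_j,V^j_{s_{j+1}-s_j}\big].$$
Let $\Gamma_{j+1}$ be the least arch above $T_j$ that starts at $x_{j+1}$. It is constant if $x_{j+1}\ge T_j(1)$. Otherwise it follows a straight line until it touches $T_j$, and then follows $T_j$. Its transform is $\max(x_{j+1},T_j^*)$. Its derivative is bounded, and we let $W_{j+1}$ be that derivative at a uniform time.

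We claim that
$$X_s=\Gamma\big[x_j,V^j_{s-s_j}\big]\qquad(s_j\le s<s_{j+1}). \tag{6}$$
In (4), if $s-A_\rho\in[s_i,s_{i+1})$, postpone stopping until $\tau_{s-s_i}$. This preserves the payment $x_i$ and does not decrease the local time. Only finitely many stopping dates remain. Writing $P_ry(v)=\mathbb E_v[\ell^0_{\tau_r}+y(V_r)]$, backward induction gives
$$y_0=x_0,\qquad y_{i+1}=\max\big(x_{i+1},P_{s_{i+1}-s_i}y_i\big),\qquad Y(s,\cdot)=P_{s-s_j}y_j.$$
By Proposition 1,
$$P_r\big[(w-\cdot)^+\big](v)=\mathbb E_v(V_r\vee w)-v=\mathbb E_w(V_r-v)^+.$$
Averaging over $w$ shows inductively that $y_j=\Gamma_j^*$, and (6) follows. In particular, each $X_s$ has finite cost.

Write $\Lambda=\Lambda_X$ and $J=J_X$. We have $\Gamma_j\le X_s\le T_j\le\Gamma_{j+1}$ for $s_j\le s<s_{j+1}$. By Proposition 2, for $t>0$, the function $\Lambda$ equals $s$ on $X_s$. It equals $s_j$ on and between $T_{j-1}$ and $\Gamma_j$, and it equals $0$ on and below $\Gamma_0$. Proposition 1(a) therefore gives
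$$J(X_s)\le J(\Gamma_j)\quad(s_j\le s<s_{j+1}),\qquad J(T_j)\le J(\Gamma_j). \tag{7}$$

*Step 2: Upward deviations.* Fix $s\in(s_i,s_{i+1})$ and put $k(s,v)=\mathbb E\,p(s-s_i,W_i,v)$. This function is continuous. The law of $X_s'$ is $k(s,\cdot)\,dM$ by (6), and $\partial_sX_s^*=k$ by Proposition 1(b).

For $t\in(0,1)$ and small $h\ge0$, let $v_h$ be the slope of a supporting line of $X_{s+h}$ at $t$. Then
$$\int_s^{s+h}k(r,v_h)\,dr\le X_{s+h}(t)-X_s(t)\le\int_s^{s+h}k(r,v_0)\,dr. \tag{8}$$
Hence $X_{s+h}\to X_s$ pointwise on $(0,1)$ as $h\downarrow0$. By concavity, $v_h\to X_s'(t)$ wherever this derivative exists. At those times,
$$\frac{X_{s+h}(t)-X_s(t)}h\longrightarrow k\big(s,X_s'(t)\big). \tag{9}$$

Now let $f\ge\Gamma_j$ be a path with $f(0)=x_j$. For $s_j<s<b$, put $\Phi(s)=C(f\wedge X_s)$. By Lemma 1(b), $\Phi$ is nondecreasing and lies between $C(\Gamma_j)$ and $C(f)$.

Suppose $s$ is not one of the $s_i$, and set $g=(f\wedge X_{s+h})\vee X_s$. Identity (5) and Lemma 1(c) give
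$$\Phi(s+h)-\Phi(s)=C(g)-C(X_s)\ge\int_{\{f\ge X_{s+h}\}}\frac{X_{s+h}-X_s}{k(s,X_s')}\,dt.$$
By (9) and Fatou's lemma, $\Phi'(s)\ge|\{f>X_s\}|$ for almost every $s$. Therefore
$$C(f)-C(\Gamma_j)\ge\int_{s_j}^b|\{f>X_s\}|\,ds=\int_0^1\Lambda(t,f(t))\,dt-s_j.$$
In other words, $J(f)\ge J(\Gamma_j)$.

*Step 3: All deviations.* We show by induction that $\Gamma_j$ is optimal. By (7), this also makes $T_j$ and all $X_s$ with $s_j\le s<s_{j+1}$ optimal.

If $f(0)=x_0$, then $J(f\wedge\Gamma_0)\ge0=J(\Gamma_0)$. Step 2 gives $J(f\vee\Gamma_0)\ge0$. Hence $J(f)\ge0$.

Let $j\ge1$ and $f(0)=x_j$, and put $g=f\vee T_{j-1}$. Since $T_{j-1}$ is optimal, identity (5) for $J$ gives $J(f)\ge J(g)$.

The path $g\wedge\Gamma_j$ lies between $T_{j-1}$ and $\Gamma_j$, so it earns the same reward as $\Gamma_j$. It also costs at least as much. This is clear if $\Gamma_j$ is constant. Otherwise the two paths agree at both ends of the initial straight segment and at all later times, and Jensen's inequality applies.

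Thus $J(g\wedge\Gamma_j)\ge J(\Gamma_j)$. Step 2 gives $J(g\vee\Gamma_j)\ge J(\Gamma_j)$. Adding these inequalities yields $J(g)\ge J(\Gamma_j)$. ∎

## 6 When the Starting Points Are Arbitrary

**Theorem 1.** For every cost $L$, reward $R$ and starting law $m$, the race has exactly one equilibrium. It is the law of $X_{R(q)}$, where $q$ is uniform on $(0,1)$ and $X$ is given by (3) and (4).

The proof occupies this section.

### 6.1 Proof of existence

Put $\delta_n=b/(n+1)$ and $x^n(s)=\lfloor n\,x(s\vee\delta_n)\rfloor/n$. Proposition 3 applies to $x^n$. Denote the resulting functions in (4) by $Y^n$ and $X^n$.

Rounding changes $Y$ by at most $1/n$. Replacing $x$ by $x(\cdot\vee\delta)$ can only increase $Y$. To bound the increase for $s\ge\delta$, replace a stopping time $\rho\le\tau_s$ by $\rho'=\rho\wedge\tau_{s-\delta}$. Then $x(s-A_{\rho'})=x((s-A_\rho)\vee\delta)$. The expected local time lost is at most $\mathbb E_vc_\delta(V_{s-\delta},0)\le Q(\delta)$. Consequently,
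$$\|X^n_s-X_s\|_\infty\le\frac1n+Q(\delta_n)\longrightarrow0\qquad(s\ge\delta_n).$$
Lower semicontinuity gives $C(X_s)\le b$.

Let $f$ be a path with $f(0)=x(s)$, and put $f_n=f+x^n(s)-x(s)$. Optimality of $X_s^n$ says that
$$C(X^n_s)-s\le C(f)-\int_0^b|\{f_n>X^n_r\}|\,dr.$$
Use lower semicontinuity on the left and Fatou's lemma on the right. We obtain $C(X_s)-s\le J_X(f)$. By Proposition 2, the left side is $J_X(X_s)$, and $X$ is a ladder.

Let $\mu$ be the law of $X_{R(q)}$. Its starting law is $m$. For $t>0$, strict monotonicity gives $G_\mu=\Lambda_X$. Hence $\mu$ is an equilibrium.

### 6.2 A best reply never overtakes

Write $\Lambda=\Lambda_X$. For $t>0$, at most one level $s$ satisfies $X_s(t)=y$. Dominated convergence shows that $\Lambda$ is continuous on $(0,1]\times\mathbb R$.

Call $s\in(0,b)$ *regular* if, for every $t>0$, the equation $\Lambda(t,y)=s$ forces $y=X_s(t)$. If $s$ is not regular, the limits $X_{s-}$ and $X_{s+}$ differ somewhere on $(0,1]$. Both are concave and nondecreasing, hence continuous there. So $s$ is a jump of the increasing function $s\mapsto\int_0^1X_s\,dt$. All but countably many levels are therefore regular.

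**Proposition 4.** If $f$ is optimal for $X$, then $\Lambda(t,f(t))$ is constant on $(0,1]$.

**Proof:** For any optimal $g$, the majorant $\hat g$ costs no more and earns no less. So $\hat g$ is optimal, and continuity gives
$$\Lambda(t,\hat g(t))=\Lambda(t,g(t))\qquad(t>0). \tag{10}$$
We may thus assume that $f$ is an arch.

Suppose $\Lambda(t_1,f(t_1))<\Lambda(t_2,f(t_2))$ with $t_1,t_2>0$. Let $I$ be the interval between $t_1$ and $t_2$. For each $s$ strictly between the two values, we have $f(t_1)<X_s(t_1)$ and $f(t_2)>X_s(t_2)$. Let $t_s$ be the first point at which $f=X_s$ as we move from $t_1$ toward $t_2$.

These points are distinct, because $\Lambda(t_s,f(t_s))=s$. After discarding countably many $s$, we may assume that $s$ is regular and $f$ is differentiable at $t_s$.

The path $g=f\vee X_s$ is optimal. By (10) and regularity, $\hat g(t_s)=f(t_s)$. A supporting line of $\hat g$ at $t_s$ is therefore the tangent line of $f$, and it lies above $X_s$. As $t\to t_s$ from the side of $t_1$, it follows that
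$$0<X_s(t)-f(t)=o(|t-t_s|).$$
Fatou's lemma now gives, as $\varepsilon\downarrow0$,
$$\frac1\varepsilon\int_I\big(\Lambda(t,f+\varepsilon)-\Lambda(t,f)\big)\,dt=\int_0^b\frac{|\{t\in I:0\le X_s-f<\varepsilon\}|}\varepsilon\,ds\longrightarrow\infty.$$

Choose a Lipschitz function $\chi\ge0$ that vanishes near $0$ and equals $1$ on $I$. The derivative of the arch $f$ is bounded on the support of $\chi$, so $C(f+\varepsilon\chi)-C(f)=O(\varepsilon)$. For small $\varepsilon$, the path $f+\varepsilon\chi$ does better than $f$. This is a contradiction. ∎

### 6.3 Proof of uniqueness

Let $\nu$ be any equilibrium, with distribution functions $F_t$. We build a ladder from $\nu$ and compare it with $X$.

*Step 1: Ties.* Put $G^+(t,y)=R(F_t(y))$ and $J^+(f)=C(f)-\int_0^1G^+(t,f)\,dt$. Then
$$G_\nu(t,y)\le G^+(t,y)\le G_\nu(t,y')\qquad(y<y').$$
Every path $g$ can be lifted to a path $g_\varepsilon$ with the same starting point, with $g_\varepsilon>g$ on $(0,1]$, and with $C(g_\varepsilon)\le C(g)+\varepsilon$. To do this, add to $g'$ a bounded positive measurable function that is sufficiently small at each point.

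It follows that $G_\nu$ and $G^+$ give the same infimum from each starting point. Hence $\nu$-almost every $f$ minimizes $J^+$ from its starting point, and $G_\nu=G^+$ along $f$ at almost every time. At an atom of $F_t$ we have $G_\nu<G^+$. By Fubini's theorem, $F_t$ is continuous for almost every $t$.

*Step 2: Best replies.* Let $\mathcal B$ be the set of paths that minimize $J^+$ from their own starting points. As in Section 4.2, its members cost at most $b$, and it is closed under maxima and minima.

It is also closed under uniform limits. Suppose $f_n\in\mathcal B$ converge to $f$, and let $g(0)=f(0)$. The functional $J^+$ is lower semicontinuous. At each $t>0$, the path $g_\varepsilon+f_n(0)-f(0)$ eventually exceeds $g$. Therefore
$$J^+(f)\le\limsup_nJ^+\big(g_\varepsilon+f_n(0)-f(0)\big)\le J^+(g)+\varepsilon,$$
and $f\in\mathcal B$.

*Step 3: Quantiles.* By independent sampling from $\nu$, choose $f_1,f_2,\ldots\in\mathcal B$ whose empirical measures converge weakly to $\nu$. Fix $q\in(0,1)$. The pointwise $\lceil qn\rceil$-th smallest of $f_1,\dots,f_n$ is formed by maxima and minima, so it belongs to $\mathcal B$. Its starting point stays bounded as $n\to\infty$.

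A subsequence therefore converges uniformly to a path $Z_{R(q)}\in\mathcal B$. Weak convergence of the empirical measures gives
$$F_t\big(Z_{R(q)}(t)-\big)\le q\le F_t\big(Z_{R(q)}(t)\big)\qquad\text{for every }t.$$
Thus $Z_s$ is nondecreasing in $s$. When $F_t$ is continuous, $Z_s(t)$ is strictly increasing and $\Lambda_Z(t,\cdot)=G^+(t,\cdot)$. So $J_Z=J^+$, and $Z$ is a ladder.

*Step 4: Identification.* Both $X_s(0)$ and $Z_s(0)$ are $R^{-1}(s)$-quantiles of $m$. Lemma 2 applies in both directions and gives $\Lambda_Z=\Lambda$. Hence $\nu$-almost every $f$ is optimal for $X$.

By Proposition 4, $\Lambda(t,f(t))$ has a constant value $s(f)$ on $(0,1]$. At a positive time when $F_t$ is continuous, $s(f)=R(F_t(f(t)))$. So $s(f)$ has the law of $R(q)$ with $q$ uniform, and it is almost surely regular. Therefore $f=X_{s(f)}$ almost surely, and $\nu=\mu$. This proves Theorem 1. ∎

Formula (4) has two immediate consequences. The path $X_s$ depends on $x$ only through its restriction to $[0,s]$, so a player is unaffected by how far ahead her leaders start. Also, the map $x\mapsto X_s$ preserves order and does not increase uniform distances.

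## 7 The Endpoints

Now let all players start at $0$. Formula (6) becomes
$$X_s(t)=\int_0^tV_s^\downarrow(u)\,du,\qquad V_0=0. \tag{11}$$
A player at level $s$ runs through the values of $V_s$ in decreasing order and uses them as her velocities. These paths do not depend on $R$. Since $X_s$ and the zero path are both optimal, $C(X_s)=s$.

### 7.1 Which laws occur

In [6], equilibria are displayed through their endpoints $f(1)$. In the race, the endpoints contain all the information about the cost.

**Theorem 2.** Fix a reward $R$ and let $m=\delta_0$. A probability measure is the equilibrium law of $f(1)$ for some cost if and only if its quantile function is
$$q\longmapsto\int_{(0,\infty)}\big(1-e^{-R(q)\xi}\big)\,\Pi(d\xi) \tag{12}$$
for a measure $\Pi$ of infinite mass with $\int\min(1,\xi)\,\Pi(d\xi)<\infty$. The cost is then unique. It is already determined by the quantiles on any nonempty open subinterval of $(0,1)$.

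**Proof:** By (11), $X_s(1)=Q(s)$, so the quantile function is $Q\circ R$. Proposition 1 and (K1) give
$$Q(s)=\int_0^sp(r,0,0)\,dr=\int\big(1-e^{-s\xi}\big)\,\frac{\sigma(d\xi)}\xi.$$
Put $\Pi(d\xi)=\sigma(d\xi)/\xi$. By (K2), as $L$ runs through all costs, $\Pi$ runs exactly once through all the measures in the statement.

The function $Q$ is analytic on $(0,\infty)$, so its values on an interval determine it. Its derivative is the Laplace transform of $\sigma$. Hence those values determine $\sigma$, then $M$, and then $L$. ∎

For comparison, a one-shot all-pay auction with convex cost $L$ has quantile function $L^{-1}\circ R$, and $L^{-1}$ need not even be differentiable. In the race, $Q'$ is completely monotone however rough the cost may be.

### 7.2 Examples for specific costs

For $L(v)=v^2$, we have $V_s=|B_s|$, and (11) gives
$$X_s(t)=\sqrt{\frac{2s}\pi}\,\exp\big(-(\operatorname{erfc}^{-1}t)^2\big). \tag{13}$$
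These paths satisfy the conditions $f(0)=f'(1)=0$ of [6], although their slope at $t=0$ is infinite.

For a cost with corners, let $H_n$ be the harmonic numbers, with $H_0=0$, and take $L(v)=\sum_{n\ge0}(|v|-H_n)^+$. From $H_n$, the process $V$ jumps up at rate $n+1$ and down at rate $n$. Its forward equations give $\mathbb P_0(V_s\ge H_n)=(s/(1+s))^n$. Therefore
$$X_s(t)=\sum_{n\ge1}\frac1n\min\Big\{t,\Big(\frac s{1+s}\Big)^n\Big\},\qquad Q(s)=\log(1+s).$$
By Theorem 2, no other cost produces these endpoints.

## 8 Variations of the Game

### 8.1 When $a$ is large

Return to (1) with $L(v)=v^2$ and $f(0)=g(0)=0$. If $\phi$ is bounded and continuous, a mixed Nash equilibrium exists. Indeed, the zero path dominates every path of cost above $2a\|\phi\|_\infty$. The remaining paths form a compact set, and the minimax theorem applies to the probability measures on it.

**Theorem 3.** Let $\phi$ be continuous and odd, with $\phi(y)\to\kappa\in(0,\infty)$ as $y\to\infty$. For each $a$, let $f_a$ be drawn from either player's strategy in any Nash equilibrium of this game. As $a\to\infty$,
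$$\frac{f_a(t)}{\sqrt a}\longrightarrow2\sqrt{\frac{\kappa q}\pi}\,\exp\big(-(\operatorname{erfc}^{-1}t)^2\big)$$
in law for the uniform topology, where $q$ is uniform on $(0,1)$.

**Proof:** Let $\mu_a$ be the law of $f_a/\sqrt a$. The game has value zero, so every path $g$ starting at $0$ satisfies
$$\mathbb E_{\mu_a}C(f)\le C(g)-\mathbb E_{\mu_a}\int_0^1\phi\big(\sqrt a\,(g-f)\big)\,dt.$$
Taking $g=0$ bounds the expected cost by $\|\phi\|_\infty$. Hence the laws $\mu_a$ are tight. Let $\mu$ be a subsequential limit.

If $\mu\{f(t)=g(t)\}=0$ for almost every $t$, we may pass to the limit and obtain
$$\mathbb E_\mu C(f)\le C(g)-\kappa\,\mathbb E_\mu\int_0^1\operatorname{sgn}(g-f)\,dt. \tag{14}$$
For arbitrary $g$, the path $g+\varepsilon t$ has this property for all but countably many $\varepsilon>0$. Since $\operatorname{sgn}$ is nondecreasing and $C(g+\varepsilon t)\to C(g)$, inequality (14) holds for every $g$.

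Thus $\mu$ is a best reply to itself in the race with $R(q)=2\kappa q$. Theorem 1 and (13) identify it. ∎

The arctangent game is the case $\kappa=\pi/2$. There $f_a(1)^2/(2a)$ is asymptotically uniform on $[0,1]$.

### 8.2 When the players value the prizes differently

The paths (11) also produce equilibria of asymmetric races.

**Corollary.** Suppose finitely many players start at $0$ and share a cost $L$. Each has her own prize rates, bounded and nondecreasing in rank, which may be private and correlated across players. Take any Bayesian Nash equilibrium of the one-shot all-pay auction with these prizes, in which a bid $s\ge0$ costs $s$. Replacing each bid $s$ by the path $X_s$ of (11) gives a Bayesian Nash equilibrium of the race.

**Proof:** For $t>0$, the map $s\mapsto X_s(t)$ is strictly increasing by Proposition 2 and continuous by (8). It lies between $tQ(s)$ and $Q(s)$, so it maps $[0,\infty)$ onto itself.

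Consider a deviation $f$. We may assume $f\ge0$, since $f\vee0$ does at least as well. Write $f(t)=X_{\beta(t)}(t)$. Step 2 of Proposition 3, with $j=0$ and $b\to\infty$, gives
$$C(f)\ge\int_0^1\beta(t)\,dt.$$
At time $t$, the deviator has the rank that the bid $\beta(t)$ would have in the auction. Her payoff is therefore at most the average payoff of these bids. On the other hand, $X_s$ earns exactly the payoff of the bid $s$, because $C(X_s)=s$. ∎

## 9 Future Work

Theorem 1 assumes that the players share a cost and a starting law. If one player has a publicly known head start, two different families of paths interact, and we do not know a linearization. Discounting also destroys the linearity of the equation in Section 2.

Theorem 3 does not cover periodic $\phi$. In particular, it does not decide the conjecture in [6] that the sine game uses exactly three functions for all large $a$.
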